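# A Short Proof of Gradient Descent Recovery for One-hidden-layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the recovery of a one-hidden-layer ReLU network from Gaussian inputs and noisy outputs. Zhang, Yu, Wang and Gu (2018) showed that gradient descent on the empirical risk, started near the true weights, converges linearly up to a statistical error. We give a short proof of their theorem that uses no Hessian and imports no result about neural networks. An algebraic identity reduces a gradient step to the comparison of two second moments. One is bounded below by an orthogonal projection, and the other is bounded above by the angle of a planar wedge. The argument also gives a larger basin of attraction and step size, a sample size linear in the dimension with no logarithmic factor, and exact recovery in the absence of noise.

## 1 Introduction

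The teacher network model is a standard setting in which to ask why gradient methods can fit neural networks. One observes independent standard Gaussian inputs $x_1,\dots,x_N\in\mathbb R^d$ and outputs

$$y_i=\sum_{k=1}^K\sigma(w_k^{*\top}x_i)+\epsilon_i, \tag{1.1}$$

where $\sigma(t)=\max\{t,0\}$ and the $\epsilon_i$ are noise. The matrix $W^*=[w_1^*,\dots,w_K^*]$ is estimated by running gradient descent on

$$\widehat{\mathcal L}_N(W)=\frac1{2N}\sum_{i=1}^N\Big(\sum_{k=1}^K\sigma(w_k^\top x_i)-y_i\Big)^2. \tag{1.2}$$

Zhang et al. (2018, Theorem 4.2) established local linear convergence for this procedure, with the same sample used at every step. Their proof goes through local strong convexity of the population loss. It imports a lower bound on the Hessian at $W^*$ from Zhong et al. (2017), and bounds on the size and the Lipschitz constant of the Hessian from Safran and Shamir (2017). It then passes to the empirical gradient by two covering arguments in parameter space, each of which must handle the jumps of that gradient.

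This paper proves the theorem without those ingredients. Our contributions are the following.

- We analyze a step directly on the sample. If $g$ is the noiseless residual and $b$ is its linearization, the identity $2gb=g^2+b^2-(g-b)^2$ replaces both strong convexity and smoothness.

- We prove the required lower bound on $\mathbb E b^2$ from scratch. We give each neuron a Gaussian coordinate in which all the other neurons are affine, and apply the Pythagorean theorem. The bound depends only on the condition number of the weights, with the optimal exponent.

- We treat the inputs and the noise with one concentration lemma. It concerns pairs of halfspaces and involves neither $K$ nor $W^*$.

The only outside tools are the textbook facts stated in Appendix B.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states our theorem and deduces the original one, and Section 5 gives the proof. Section 6 concludes. The three supporting lemmas are proved in Appendix A.

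**Notation.** We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Delta_k$ for the $k$-th column of a matrix $\Delta$. The condition number of a matrix $W$ of full column rank is $\kappa(W)$. We set $s_w=s_w(x)=\mathbb 1\{w^\top x\ge0\}$. For a function $f(x,\epsilon)$, its expectation is $\mathbb Ef$ and its sample mean is $\widehat{\mathbb E}f=N^{-1}\sum_i f(x_i,\epsilon_i)$. The letters $c,C,c_0,C_0,\dots$ denote positive absolute constants.

## 2 Related Work

The closest work is Zhang et al. (2018). We keep their induction on the iterates and their use of second-moment matrices restricted to two halfspaces. Their curvature bound, due to Zhong et al. (2017), has order $1/(\lambda\kappa^2)$. Here $\kappa$ is the condition number of $W^*$, and $\lambda\ge\kappa$ is a product of ratios of singular values that can be exponential in $K$. That bound comes from a moment computation for orthogonal weights followed by a comparison of Gaussian densities. Our Lemma 5.1 gives order $1/\kappa^3$. It combines two classical devices: splitting an independent component off a Gaussian vector, and an orthogonal decomposition in the style of Hoeffding (1948) and Efron and Stein (1981). We have not seen this combination used for the present problem.

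Proving contraction from the correlation between the gradient and the error is familiar from phase retrieval (Candès et al., 2015). Isolating the samples whose signs change is also a known technique, used in reshaped Wirtinger flow (H. Zhang et al., 2017) and for a single ReLU (Soltanolkotabi, 2017). In max-affine regression, Ghosh et al. (2019) and Kim and Lee (2023) use VC arguments over polyhedral cells and small-ball lower bounds on restricted second moments. Both ideas appear below. A sum of $K$ ReLUs is a maximum of $2^K$ linear functions, but their algorithms treat the linear pieces as free parameters and so differ from gradient descent on (1.2).

Later local analyses cover accelerated gradient descent for graph and convolutional networks (S. Zhang et al., 2020, 2021), and over-parameterized students trained on the population loss or on fresh samples (Zhou et al., 2021). Zheng (2026) and Diakonikolas et al. (2026) learn positive combinations of ReLUs in polynomial time without conditioning assumptions. These last results concern the prediction error of other algorithms.

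## 3 Problem Setup and Algorithm

We work in the model of Zhang et al. (2018). The inputs are i.i.d. $N(0,I_d)$. The noise variables are i.i.d., centered and independent of the inputs, with sub-Gaussian norm at most $\nu$. This means that $(\mathbb E|\epsilon|^p)^{1/p}\le\nu\sqrt p$ for all $p\ge1$. The matrix $W^*\in\mathbb R^{d\times K}$ has singular values $\sigma_1\ge\dots\ge\sigma_K>0$, and

$$\kappa=\frac{\sigma_1}{\sigma_K},\qquad \lambda=\prod_{k=1}^K\frac{\sigma_k}{\sigma_K}\ \ge\ \kappa .$$

**Algorithm 1 (Gradient descent).** Given $W^0$ and a step size $\eta>0$, compute $W^{t+1}=W^t-\eta\nabla\widehat{\mathcal L}_N(W^t)$ for $t=0,\dots,T-1$, and return $W^T$.

As in the original paper, the derivative of $\sigma$ at zero is taken to be $1$. The $k$-th column of the gradient is therefore

$$\big[\nabla\widehat{\mathcal L}_N(W)\big]_k=\widehat{\mathbb E}\big[(g-\epsilon)\,s_{w_k}x\big],\qquad g=\sum_{j=1}^K\big(\sigma(w_j^\top x)-\sigma(w_j^{*\top}x)\big). \tag{3.1}$$

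## 4 Main Theory

The proof naturally yields the following statement, in which $\lambda$ does not appear.

**Theorem 4.1.** There are absolute constants $c\in(0,1)$ and $C$ with the following property. Suppose that

$$N\ge Cd\Big(\kappa^6K^2+\kappa^{12}K^3\frac{\nu^2}{\sigma_K^2}\Big). \tag{4.1}$$

Then, with probability at least $1-e^{-10d}$, Algorithm 1 satisfies

$$\|W^T-W^*\|_F^2\le\Big(1-\frac{c\eta}{\kappa^3}\Big)^T\|W^0-W^*\|_F^2+\frac{C\kappa^6K\nu^2d}{N} \tag{4.2}$$

simultaneously for all $T\ge0$, all $0<\eta\le1/K$, and all $W^0$ with $\|W^0-W^*\|_F\le c\sigma_K/(\kappa^3K)$.

The original theorem follows by comparing parameters. Write $\log_+t=\max\{1,\log t\}$.

**Corollary 4.2** (Theorem 4.2 of Zhang et al., 2018). There are absolute constants $c,c_1,\dots,c_5$ with the following property. Suppose that $\|W^0-W^*\|_F\le c\sigma_K/(\lambda\kappa^3K^2)$, that $0<\eta\le1/(c_2\kappa K^2)$, and that

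$$N\ge\frac{c_1\lambda^4\kappa^{10}K^9d}{\sigma_K^2}\,\log_+\Big(\frac{\lambda\kappa Kd}{\sigma_K}\Big)\big(\|W^*\|_F^2+\nu^2\big). \tag{4.3}$$

Then, with probability at least $1-c_5/d^{10}$,

$$\|W^T-W^*\|_F^2\le\Big(1-\frac{c_3\eta}{\lambda\kappa^2}\Big)^T\|W^0-W^*\|_F^2+\frac{c_4\lambda^2\kappa^4K^5d\log N}{N}\big(\|W^*\|_F^2+\nu^2\big). \tag{4.4}$$

*Proof.* Take $c_1=\max\{C,3\}$, $c_2=c_5=1$, $c_3=c$ and $c_4=C$. Since $\lambda\ge\kappa\ge1$ and $\|W^*\|_F\ge\sigma_K$, the hypotheses imply those of Theorem 4.1, and also $\log N\ge1$. Each term on the right of (4.2) is then at most the corresponding term of (4.4). Finally, $e^{-10d}\le d^{-10}$. $\square$

**Remark 4.3.** The original statement has $\log$ where (4.3) has $\log_+$. That factor must be read as bounded below by a positive constant, and the choice of constant only affects $c_1$. Without such a reading, a large $\sigma_K$ would make $N=1$ admissible. Then (4.4) would assert convergence to $W^*$ from one sample, although each column can move only in the direction $x_1$.

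**Remark 4.4.** When $\nu=0$, Theorem 4.1 gives linear convergence to $W^*$ itself from $C\kappa^6K^2d$ samples. Its initialization requirement is weaker than that of Corollary 4.2. Any initializer suited to the original theorem, such as the tensor method of Zhong et al. (2017) invoked there, can be used unchanged.

## 5 Proof of the Main Theory

We use three lemmas. The first bounds the linearized network from below. The second bounds the contribution of inputs on which an activation changes. The third transfers both estimates to the sample and controls the noise.

**Lemma 5.1.** There is an absolute constant $c_0\in(0,1)$ such that, for every $W\in\mathbb R^{d\times K}$ of full column rank and every $\Delta\in\mathbb R^{d\times K}$,

$$\mathbb E\Big(\sum_{k=1}^K s_{w_k}\Delta_k^\top x\Big)^2\ge\frac{c_0}{\kappa(W)^3}\|\Delta\|_F^2 .$$

**Lemma 5.2.** If $w,w^*\in\mathbb R^d$ satisfy $\|w-w^*\|_2<\|w^*\|_2$, then

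$$\mathbb E\Big[(s_w-s_{w^*})^2\big((w-w^*)^\top x\big)^2\Big]\le\frac{\|w-w^*\|_2^3}{\|w^*\|_2}.$$

**Lemma 5.3.** Let $N\ge d$ and $\delta=C_0\sqrt{d/N}$, where $C_0$ is a sufficiently large absolute constant. With probability at least $1-e^{-10d}$, for all $w,w'\in\mathbb R^d$,

$$\big\|(\widehat{\mathbb E}-\mathbb E)[s_ws_{w'}xx^\top]\big\|_2\le\delta,\qquad \big\|\widehat{\mathbb E}[\epsilon s_wx]\big\|_2\le\nu\delta .$$

*Proof of Theorem 4.1.* Set

$$\mu=\frac{c_0}{(3\kappa)^3},\qquad r=\frac{\mu\sigma_K}{4K},\qquad \rho=\frac{4\sqrt K\,\nu\delta}{\mu}.$$

For $C$ large enough, (4.1) gives $N\ge d$, $5K\delta\le\mu/4$ and $\rho\le r$. We work on the event of Lemma 5.3, so the rest of the proof is deterministic.

Consider any $W=W^*+\Delta$ with $\|\Delta\|_F\le r$. Since $r\le\sigma_K/2$, the matrix $W$ has full column rank and $\kappa(W)\le3\kappa$. Write $s_k=s_{w_k}$ and $s_k^*=s_{w_k^*}$. With $g$ as in (3.1), define a function $b$ and the noiseless gradient $G$ by

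$$b=\sum_k s_k\Delta_k^\top x,\qquad G_k=\widehat{\mathbb E}[g\,s_kx].$$

Then

$$2\langle G,\Delta\rangle=2\widehat{\mathbb E}[gb]=\widehat{\mathbb E}g^2+\widehat{\mathbb E}b^2-\widehat{\mathbb E}(g-b)^2. \tag{5.1}$$

**Bounding $\widehat{\mathbb E}g^2$.** For a unit vector $u$, symmetry gives $\mathbb E[s_k(u^\top x)^2]=1/2$, and so $\widehat{\mathbb E}[s_k(u^\top x)^2]\le1/2+\delta\le1$. By Cauchy–Schwarz, $(u^\top G_k)^2\le\widehat{\mathbb E}g^2$. Maximizing over $u$ and summing over $k$ gives

$$\widehat{\mathbb E}g^2\ge\|G\|_F^2/K\ge\eta\|G\|_F^2. \tag{5.2}$$

**Bounding $\widehat{\mathbb E}b^2$.** Expanding the square and using Lemma 5.3, we get $|(\widehat{\mathbb E}-\mathbb E)b^2|\le\delta(\sum_k\|\Delta_k\|_2)^2\le K\delta\|\Delta\|_F^2$. Lemma 5.1 then gives

$$\widehat{\mathbb E}b^2\ge(\mu-K\delta)\|\Delta\|_F^2. \tag{5.3}$$

**Bounding $\widehat{\mathbb E}(g-b)^2$.** Because $\sigma(w^\top x)=s_w\,w^\top x$, we have $g-b=\sum_k(s_k-s_k^*)\,w_k^{*\top}x$. If $s_k\ne s_k^*$, then zero lies between $w_k^\top x$ and $w_k^{*\top}x$, so $|w_k^{*\top}x|\le|\Delta_k^\top x|$. Consequently,

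$$\widehat{\mathbb E}(g-b)^2\le K\sum_k\widehat{\mathbb E}\big[(s_k-s_k^*)^2(\Delta_k^\top x)^2\big]\le K\Big(\frac r{\sigma_K}+4\delta\Big)\|\Delta\|_F^2. \tag{5.4}$$

The last step applies Lemma 5.3 to the four products in the expansion of $(s_k-s_k^*)^2$, and then Lemma 5.2 with $\|w_k^*\|_2\ge\sigma_K$.

**Iterating.** Since $Kr/\sigma_K+5K\delta\le\mu/2$, equations (5.1)–(5.4) give $2\langle G,\Delta\rangle\ge\eta\|G\|_F^2+(\mu/2)\|\Delta\|_F^2$. With $q=\eta\mu/4\in(0,1)$, it follows that

$$\|\Delta-\eta G\|_F^2\le(1-2q)\|\Delta\|_F^2\le(1-q)^2\|\Delta\|_F^2 .$$

By (3.1) and Lemma 5.3, $\|\nabla\widehat{\mathcal L}_N(W)-G\|_F\le\sqrt K\nu\delta=\mu\rho/4$. Hence

$$\|W-\eta\nabla\widehat{\mathcal L}_N(W)-W^*\|_F\le(1-q)\|W-W^*\|_F+q\rho. \tag{5.5}$$

The right side is at most $r$, so iterates that start within distance $r$ of $W^*$ stay there. Squaring (5.5) and using convexity gives $\|W^{t+1}-W^*\|_F^2\le(1-q)\|W^t-W^*\|_F^2+q\rho^2$. Therefore

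$$\|W^T-W^*\|_F^2\le(1-q)^T\|W^0-W^*\|_F^2+\rho^2 .$$

With $c=c_0/108$ we have $r=c\sigma_K/(\kappa^3K)$ and $q=c\eta/\kappa^3$. Also $\rho^2\le C\kappa^6K\nu^2d/N$ for $C$ large enough. This proves (4.2). $\square$

## 6 Conclusions and Future Work

Local recovery by gradient descent follows from one identity, two elementary Gaussian estimates and uniform convergence over pairs of halfspaces. The parameter $\lambda$ is not needed. The exponent of the condition number in Lemma 5.1 is optimal (Remark A.1), but we make no such claim for the powers of $K$ and $\kappa$ in (4.1). Finding the best powers, and treating teachers with more neurons than input dimensions by a similar argument, are natural next questions.

## A Proofs of Technical Lemmas in Section 5

### A.1 Proof of Lemma 5.1

In this proof $\kappa$ denotes $\kappa(W)$. Rescale $W$ so that its smallest singular value is $1$. This does not change the indicators, and it gives $\|w_k\|_2\le\kappa$.

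**One coordinate for each neuron.** The matrix $V=W(W^\top W)^{-1}$ satisfies $\|V\|_2=1$ and $W^\top V=I_K$. We may therefore write $x=V\xi+z$, where $\xi\sim N(0,I_K)$ and $z\sim N(0,I_d-VV^\top)$ are independent. Then

$$w_k^\top x=\xi_k+w_k^\top z .$$

Put $\ell_k=\Delta_k^\top x$ and $b_k=s_{w_k}\ell_k$. For $j\ne k$ the indicator $s_{w_k}$ does not involve $\xi_j$, so $b_k$ is affine in $\xi_j$ when the other variables are fixed.

**Orthogonality.** Let $\mathbb E_k$ integrate over $\xi_k$ alone. The orthogonal projection of $b_k$ onto the square-integrable functions of $(\xi,z)$ that are affine in $\xi_k$ is

$$m_k=\mathbb E_kb_k+\xi_k\,\mathbb E_k[\xi_kb_k].$$

This formula shows that $m_k$ is affine in each $\xi_j$ separately. The remainder $h_k=b_k-m_k$ is affine in $\xi_j$ for every $j\neq k$, and is orthogonal to all functions affine in $\xi_k$. Thus $h_1,\dots,h_K$ and $\sum_km_k$ are pairwise orthogonal, and

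$$\mathbb E\Big(\sum_kb_k\Big)^2\ge\sum_k\mathbb Eh_k^2. \tag{A.1}$$

**A single neuron.** There is an absolute constant $\alpha\in(0,1)$ such that every affine function $p$ of $\xi_k$ satisfies

$$\mathbb E_k\big[p^2\mathbb 1\{\xi_k>1\}\big]\ge\alpha\,\mathbb E_kp^2,\qquad \mathbb E_k\big[p^2\mathbb 1\{\xi_k<-1\}\big]\ge\alpha\,\mathbb E_kp^2 .$$

Indeed, these expectations are fixed positive definite quadratic forms in the two coefficients of $p$.

Let $A_k=\{|w_k^\top z|\le1\}$. On this event, $h_k=\ell_k-m_k$ when $\xi_k>1$, and $h_k=-m_k$ when $\xi_k<-1$. Hence, on $A_k$,

$$\mathbb E_kh_k^2\ge\alpha\,\mathbb E_k\big[(\ell_k-m_k)^2+m_k^2\big]\ge\frac\alpha2\,\mathbb E_k\ell_k^2 .$$

The centered Gaussian $w_k^\top z$ has variance at most $\kappa^2$, and the standard normal density lies between $1/5$ and $1/2$ on $[-1,1]$. Therefore

$$\mathbb P(A_k)\ge\frac2{5\kappa},\qquad \mathbb P\Big(|\ell_k|<\frac{\|\Delta_k\|_2}{5\kappa}\Big)\le\frac1{5\kappa}.$$

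So $|\ell_k|\ge\|\Delta_k\|_2/(5\kappa)$ on a subset of $A_k$ of probability at least $1/(5\kappa)$. This gives

$$\mathbb Eh_k^2\ge\frac\alpha2\,\mathbb E[\ell_k^2\mathbb 1_{A_k}]\ge\frac{\alpha\|\Delta_k\|_2^2}{2(5\kappa)^3}.$$

Substituting into (A.1) proves the lemma with $c_0=\alpha/250$. $\square$

**Remark A.1.** The exponent $3$ cannot be lowered. For $\kappa\ge1$, take $w_1=(\kappa,1)^\top$, $w_2=(\kappa,-1)^\top$ and $\Delta_1=-\Delta_2=(1,0)^\top$. Then $\kappa(W)=\kappa$. Writing $x=(X_1,X_2)^\top$, the left side in Lemma 5.1 equals $\mathbb E[X_1^2\mathbb 1\{|X_1|\le|X_2|/\kappa\}]$, which is at most $\mathbb E|X_2|^3/(3\kappa^3)$.

### A.2 Proof of Lemma 5.2

The angle $\theta$ between $w$ and $w^*$ is less than $\pi/2$, and $\sin\theta\le\|w-w^*\|_2/\|w^*\|_2$. If $\theta=0$, the two indicators agree. Otherwise, project $x$ onto the plane spanned by $w$ and $w^*$. The projection has a uniform direction and an independent length $R$ with $\mathbb ER^2=2$. The event $s_w\ne s_{w^*}$ depends only on the direction and has probability $\theta/\pi$. Since $|(w-w^*)^\top x|\le R\|w-w^*\|_2$, the expectation in the lemma is at most

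$$\frac{2\theta}\pi\|w-w^*\|_2^2\le\sin\theta\,\|w-w^*\|_2^2\le\frac{\|w-w^*\|_2^3}{\|w^*\|_2}.\qquad\square$$

### A.3 Proof of Lemma 5.3

Let $\tilde x=(x,\epsilon/\nu)\in\mathbb R^{d+1}$, with last coordinate zero if $\nu=0$. It suffices to show that, with the stated probability,

$$\sup_{w,w'}\big\|(\widehat{\mathbb E}-\mathbb E)[s_ws_{w'}\tilde x\tilde x^\top]\big\|_2\le\delta. \tag{A.2}$$

The first claim is then the upper left block. The second comes from the last column with $w'=w$, since $\mathbb E[\epsilon s_wx]=0$.

**Random signs.** By Lemma B.1, intersections of two halfspaces through the origin cut out at most $(10e)^{2d}<2^{10d}$ subsets of any $10d$ points. Their VC dimension is therefore at most $10d$. Fix the sample and $a\in\mathbb R^N$, let $\zeta_i$ be independent uniform signs, and put

$$Y(a)=\max_{w,w'}\Big|\sum_i\zeta_ia_i\,s_w(x_i)s_{w'}(x_i)\Big| .$$

Apply Lemma B.2 to the terms with $|a_i|\le1$, and bound each remaining term by $|a_i|$. This gives

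$$\mathbb E_\zeta e^{Y(a)}\le\exp\Big(C_1d+C_1\sum_i\min\{a_i^2,|a_i|\}\Big). \tag{A.3}$$

**Fixed directions.** For unit vectors $u,u'\in\mathbb R^{d+1}$, set

$$Z=(u^\top\tilde x)(u'^\top\tilde x),\qquad D=\sup_{w,w'}\big|(\widehat{\mathbb E}-\mathbb E)[s_ws_{w'}Z]\big| .$$

Each factor of $Z$ has sub-Gaussian norm at most $2$, so $(\mathbb E|Z|^p)^{1/p}\le8p$. Summing the exponential series gives $\mathbb E[Z^2e^{|Z|/50}]\le C_2$.

Let $\gamma=\sqrt{d/N}/(50C_1)$, so that $C_1\gamma\le1/50$. Use symmetrization (Lemma B.3), then (A.3) with $a_i=\gamma Z(x_i,\epsilon_i)$, and then the inequality $e^t\le1+te^t$:

$$\mathbb Ee^{\gamma ND/2}\le e^{C_1d}\Big(\mathbb Ee^{C_1\min\{\gamma^2Z^2,\,\gamma|Z|\}}\Big)^N\le e^{C_1d}(1+C_1C_2\gamma^2)^N\le e^{C_3d}.$$

For $C_0\ge200C_1(C_3+19)$, Markov's inequality gives $\mathbb P(D>\delta/2)\le e^{C_3d-\gamma N\delta/4}\le e^{-19d}$.

Finally, let $u,u'$ range over the net of Lemma B.4. There are at most $9^{2(d+1)}\le e^{9d}$ pairs, so a union bound proves (A.2) with probability at least $1-e^{-10d}$. $\square$

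## B Additional Definitions and Lemmas

We record the standard facts used in Appendix A.3. The VC dimension of a family of sets is the largest size of a finite set all of whose subsets are cut out by the family. Below, the $\zeta_i$ are independent uniform signs, independent of everything else.

**Lemma B.1** (Sauer–Shelah; see Vershynin, 2018, Section 8.3). The halfspaces $\{x\in\mathbb R^d:w^\top x\ge0\}$ have VC dimension $d$. They cut out at most $(en/d)^d$ subsets of any $n\ge d$ points.

**Lemma B.2** (Dudley's bound for VC classes). Let $\mathcal S$ be a nonempty family of subsets of $\{1,\dots,N\}$ with VC dimension at most $v$, where $v\ge1$. For $a\in\mathbb R^N$, put $Y=\max_{S\in\mathcal S}|\sum_{i\in S}\zeta_ia_i|$. There is an absolute constant $C'$ such that

$$\mathbb P\big(Y>C'\|a\|_2(\sqrt v+t)\big)\le2e^{-t^2}\quad(t\ge0),\qquad \mathbb Ee^Y\le3\exp\big(v/2+C'^2\|a\|_2^2\big).$$

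The tail bound is Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) on $\mathcal S\cup\{\emptyset\}$, with the $L^2$ metric of the probability weights $a_i^2/\|a\|_2^2$. The entropy integral is $O(\sqrt v)$ because the covering numbers at scale $\varepsilon<1$ are $(2/\varepsilon)^{O(v)}$ (ibid., Theorem 8.3.18). For the second bound, the tail bound lets us write $Y\le C'\|a\|_2(\sqrt v+\tau)$ with $\tau\ge0$ and $\mathbb Ee^{\tau^2/2}\le3$. Then $Y\le C'^2\|a\|_2^2+v/2+\tau^2/2$.

**Lemma B.3** (van der Vaart and Wellner, 1996, Lemma 2.3.1). Let $X_1,\dots,X_N$ be i.i.d., let $\mathcal F$ be a class of integrable functions, and let $\Phi$ be convex and nondecreasing. Then

$$\mathbb E\,\Phi\Big(\sup_{f\in\mathcal F}\Big|\sum_i\big(f(X_i)-\mathbb Ef(X_i)\big)\Big|\Big)\le\mathbb E\,\Phi\Big(2\sup_{f\in\mathcal F}\Big|\sum_i\zeta_if(X_i)\Big|\Big),$$

with outer expectations if the suprema are not measurable.

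**Lemma B.4** (Vershynin, 2018, Sections 4.2 and 4.4). The unit sphere of $\mathbb R^n$ has a $1/4$-net $\mathcal N$ of size at most $9^n$. Every $n\times n$ matrix $M$ satisfies $\|M\|_2\le2\max_{u,u'\in\mathcal N}u^\top Mu'$.

## References

- Candès, E. J., Li, X. and Soltanolkotabi, M. (2015). Phase retrieval via Wirtinger flow: theory and algorithms. *IEEE Transactions on Information Theory* 61.
- Diakonikolas, I., Diakonikolas, J., Wang, P. and Zarifis, N. (2026). Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.
- Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics* 9.
- Ghosh, A., Pananjady, A., Guntuboyina, A. and Ramchandran, K. (2019). Max-affine regression: provable, tractable, and near-optimal statistical estimation. arXiv:1906.09255.
- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19.
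- Kim, S. and Lee, K. (2023). Max-affine regression via first-order methods. arXiv:2308.08070.
- Safran, I. and Shamir, O. (2017). Spurious local minima are common in two-layer ReLU neural networks. arXiv:1712.08968.
- Soltanolkotabi, M. (2017). Learning ReLUs via gradient descent. arXiv:1705.04591.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Vershynin, R. (2018). *High-Dimensional Probability*, first edition. Cambridge University Press.
- Zhang, H., Zhou, Y., Liang, Y. and Chi, Y. (2017). A nonconvex approach for phase retrieval: reshaped Wirtinger flow and incremental algorithms. *Journal of Machine Learning Research* 18.
- Zhang, S., Wang, M., Liu, S., Chen, P.-Y. and Xiong, J. (2020). Fast learning of graph neural networks with guaranteed generalizability: one-hidden-layer case. arXiv:2006.14117.
- Zhang, S., Wang, M., Xiong, J., Liu, S. and Chen, P.-Y. (2021). Improved linear convergence of training CNNs with generalizability guarantees: a one-hidden-layer case. *IEEE Transactions on Neural Networks and Learning Systems* 32.
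- Zhang, X., Yu, Y., Wang, L. and Gu, Q. (2018). Learning one-hidden-layer ReLU networks via gradient descent. arXiv:1806.07808.
- Zheng, Z. (2026). Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.
- Zhong, K., Song, Z., Jain, P., Bartlett, P. L. and Dhillon, I. S. (2017). Recovery guarantees for one-hidden-layer neural networks. arXiv:1706.03175.
- Zhou, M., Ge, R. and Jin, C. (2021). A local convergence theory for mildly over-parameterized two-layer neural network. arXiv:2102.02410.
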